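# The Power Envelope for One-Sided Multiple Testing under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the asymptotically largest power of a procedure that tests $p$ one-sided hypotheses about Gaussian means and controls the false discovery rate (FDR) for every mean vector and every correlation matrix. Power is the expected number of true discoveries divided by $p$, evaluated at a given prior and correlation matrix. The only FDR constraints that matter come from translating the prior along the leading principal factors. Up to arbitrarily small changes in the relative sample size and the null boundary, this holds for all correlation matrices with eigenvalues bounded away from zero and all bounded priors satisfying a variance inequality, including independent and ergodic Markov priors. The sample size may diverge arbitrarily slowly. In factor models with independent errors and bounded i.i.d. pairs of loadings and means, neither change is needed. There the limit is the value of an explicit linear program, and one procedure attains it over any compact identified family of distributions, without knowing the loadings or the distribution. The procedures establish attainability and are not designed for computation.

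*Key words and phrases:* Conservative null, False discovery rate, Least favorable prior, One-sided hypothesis, Power envelope, Principal factor approximation

## 1. Introduction

### 1.1 Optimality in multiple testing

Research on multiple testing under dependence has pursued two goals. The first is FDR control whatever the means are. The procedure of Benjamini and Hochberg (1995) has this property under positive regression dependence (Benjamini and Yekutieli, 2001), but not under general Gaussian dependence (Lei, 2026). Fithian and Lei (2022) obtained it for any known covariance.

The second goal is to use dependence to gain power. Sun and Cai (2009) and Heller and Rosset (2021) derived optimal rules when the error rate is averaged over a known prior. Nie and Wu (2023) found the limiting optimal trade-off in the independent two-group model, and Ghosh and Chakrabarti (2026) studied Bayes optimality for sparse signals under one-factor dependence.

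Less is known about the best power compatible with FDR control for *all* means. Rosset et al. (2022) formulated this question as an infinite linear program and solved it for small numbers of hypotheses. Abraham, Castillo and Roquain (2024) found the sharp minimax boundary for sparse independent sequences. Ahn, Lin and Mei (2022) combined frequentist validity with Bayesian power in linear models with random design. Roquain and Verzelen (2022) showed that, with an unknown null distribution, an oracle can be mimicked only under sparsity. To our knowledge, the optimal power has not been determined for a large number of strongly dependent tests.

Our starting point is Cho et al. (2024). They combined the principal factor approximation (PFA) of Fan, Han and Gu (2012) and Fan and Han (2017) with the discarding of conservative nulls (Zhao, Small and Su, 2019; Tian and Ramdas, 2019). Their aim was to recover the power lost to dependence, negative null means and dense signals. Their error bound contains $p^{-1/2}\|\mu\|$, so it does not vanish when a fixed fraction of the means stays away from zero. We ask how much power any valid procedure can recover in that regime.

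### 1.2 One-sided hypotheses and the power envelope

We observe independent vectors
$$Z\sim N_p(\mu,t^{-1}\Sigma),\qquad Y_1,\dots,Y_n\sim N_p(0,\Sigma),$$
where $\Sigma$ is an unknown correlation matrix and the *precision* $t$ is known. For $t=1$, these are the scaled mean and the residual contrasts of a Gaussian sample. Multiplying the sample size by $t$, with effect sizes fixed, gives precision $t$. Throughout, $p\to\infty$ and $n=n_p\to\infty$ at an arbitrary rate.

We test $\mathcal H_{0j}:\mu_j\le\eta$ against $\mu_j>\eta$. The usual boundary is $\eta=0$. For a rejection set $R$, define
$$\mathrm{FDP}_\eta(R,\mu)=\frac{\#\{j\in R:\mu_j\le\eta\}}{|R|\vee1},\qquad \mathrm{TP}_\eta(R,\mu)=\frac{\#\{j\in R:\mu_j>\eta\}}{p}.$$
Fix $\alpha\in(0,1)$. A possibly randomized procedure is *valid* if $\mathbb E\,\mathrm{FDP}_\eta\le\alpha$ for every mean vector in $\mathbb R^p$ and every correlation matrix. This is a finite-sample requirement.

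Given a prior $\Pi$ for $\mu$ and a correlation matrix $\Sigma$, the *power envelope* is
$$\mathcal P_p(t,\eta)=\sup\{\mathbb E_{\Pi,\Sigma}\,\mathrm{TP}_\eta(R,\mu): R\text{ is valid}\}.$$

### 1.3 Principal factor shifts

Let $B$ be a $p\times K$ matrix with rows $b_j^\top$ and $BB^\top\preceq\Sigma$. For $w\in\mathbb R^K$, let $\mathbb E_w$ refer to the model
$$Z=\mu+Bx+u,\qquad \mu\sim\Pi,\quad x\sim N_K(w,t^{-1}I),\quad u\sim N_p\{0,t^{-1}(\Sigma-BB^\top)\},\tag{1.1}$$
with independent components. In this model the mean vector being tested is $\mu+Bw$. A large value of $x$ may be a large realized factor, or it may reflect a shift of the means. This ambiguity is familiar from confounder adjustment (Wang et al., 2017). It is serious for one-sided hypotheses, because a shift can turn the signals into nulls and the nulls into conservative nulls.

A *rule* is a randomized function of $Z$ that may depend on $(\Pi,\Sigma)$. The *shift envelope* is the following supremum over rules:
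$$\mathcal E_p(t,\eta;B)=\sup\big\{\mathbb E_0\mathrm{TP}_\eta(R,\mu):\ \mathbb E_w\mathrm{FDP}_\eta(R,\mu+Bw)\le\alpha\ \text{ for all }w\in\mathbb R^K\big\}.\tag{1.2}$$
A rule can simulate the $Y_i$, so every valid procedure gives a feasible rule. Hence
$$\mathcal P_p(t,\eta)\le\mathcal E_p(t,\eta;B).\tag{1.3}$$
Our main result is that (1.3) is asymptotically sharp.

### 1.4 Imitation with auditing

A rule that is feasible in (1.2) may behave badly outside the shifted priors. Held-out data cannot simply verify its FDP, since they contain an unknown factor realization of their own. They can, however, estimate the FDP *as a function of the unknown shift*.

We therefore run the rule on synthetic data having the observed factor value, and record this function as a target. We then search for a set of real hypotheses that matches the target, and we confirm the match on held-out data. Whatever the true means are, a confirmed set has about the same FDP as the synthetic set under one of the shifted priors.

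The tools are classical. We use Gaussian data splitting (see Rasines and Young, 2023), deconvolution kernels (Stefanski and Carroll, 1990), and the blowing-up argument of Ahlswede, Gács and Körner (1976). The use of least favorable distributions to bound power follows Elliott, Müller and Watson (2015).

### 1.5 Structure of this paper

**Theorem 1** reverses (1.3) under general dependence, up to arbitrarily small changes in $t$ and $\eta$.

**Theorem 2** removes the change in $\eta$ for approximate factor models, under a continuity condition that allows nulls on the boundary.

**Propositions 1–3** give the dual form of the envelope, the validity of the audit, and the power of the imitation.

**Theorem 3** computes the limit in i.i.d. factor models with independent errors, and attains it adaptively over compact identified families.

**Propositions 4 and 5** compare this limit with the power of an oracle that observes the realized factors.

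Section 2 treats general dependence, Section 3 factor models, and Section 4 equicorrelation. Section 5 discusses limitations. All proofs are in the Supplementary Material that follows it.

## 2. Reduction to principal factor shifts

### 2.1 The envelope under general dependence

We write $\|\cdot\|$ for the Euclidean and operator norms. The constants $c,M>0$ below do not depend on $p$.

- **(C1)** $\Sigma\succeq cI$.
- **(C2)** $\Pi$ is supported on $[-M,M]^p$. Moreover, $\mathrm{Var}_\Pi f(\mu)\le M\sum_jc_j^2$ whenever, for each $j$, changing the $j$th coordinate changes $f$ by at most $c_j$.

Condition (C2) holds for independent bounded means by the Efron–Stein inequality. Their distributions may differ and may depend on the loadings. It also holds for a fixed irreducible aperiodic finite-state Markov chain (Paulin, 2015). Taking $f$ linear shows that (C2) implies $\mathrm{Cov}_\Pi(\mu)\preceq4M^3I$. Both conditions concern only the point at which power is evaluated.

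Let $(\lambda_k,\gamma_k)$ be the eigenpairs of $\Sigma$ in decreasing order, and let $B_K=(\sqrt{\lambda_1}\gamma_1,\dots,\sqrt{\lambda_K}\gamma_K)$.

**Theorem 1.** *Assume (C1) and (C2), and let $K_p\le p$ tend to infinity, however slowly. For all fixed $0<t<t'$ and $\eta'<\eta$,*
$$\mathcal E_p(t,\eta;B_{K_p})-o(1)\ \le\ \mathcal P_p(t',\eta')\ \le\ \mathcal E_p(t',\eta';B_{K_p}).$$

**Remark 1.** No eigengap or sparsity is assumed. The function $\mathcal E_p$ is nondecreasing in $t$ and nonincreasing in $\eta$. If it converges pointwise, then $\mathcal P_p$ has the same limit at every continuity point of that limit, hence for almost every $(t,\eta)$.

The next condition includes the weak residual dependence used in PFA.

- **(C3)** $\Sigma=BB^\top+\Psi$, where $K$ is fixed, $B^\top B\succeq cpI$, $\Psi\succeq0$ and $\|\Psi\|=o(p)$. For each $w$,
$$m(w,a):=\limsup_{p}\frac1p\sum_j\Pi(0<\mu_j+b_j^\top w\le a)\to0\quad\text{as }a\downarrow0.$$

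The last requirement allows atoms at zero. If the pairs $(b_j,\mu_j)$ are i.i.d. and $\Pi$ is the conditional law of $\mu$ given $B$, it holds almost surely, by the uniform law of large numbers for half-spaces.

**Theorem 2.** *Under (C1)–(C3), for all fixed $0<t<t'$,*
$$\mathcal E_p(t,0;B)-o(1)\ \le\ \mathcal P_p(t',0)\ \le\ \mathcal E_p(t',0;B).$$

The shift envelope has a Neyman–Pearson form. For a finite, finitely supported measure $\Lambda\ge0$ on $\mathbb R^K$, put $\beta_j=\Pr_0(\mu_j>\eta\mid Z)$ and
$$\ell_j^\Lambda=\int\mathbb E_0\Big\{I(\mu_j+b_j^\top w\le\eta)\,e^{tw^\top x-t\|w\|^2/2}\,\Big|\,Z\Big\}\Lambda(dw).$$

**Proposition 1.** *For every $p$, $\Pi$ and $BB^\top\preceq\Sigma$,*
$$\mathcal E_p(t,\eta;B)=\inf_\Lambda\Big[\alpha\Lambda(\mathbb R^K)+\mathbb E_0\max_R\sum_{j\in R}\Big(\frac{\beta_j}{p}-\frac{\ell_j^\Lambda}{|R|}\Big)\Big].$$

When $\Lambda$ is concentrated at zero, $\ell_j^\Lambda$ is proportional to the local FDR, as in Heller and Rosset (2021). Uniform validity replaces the local FDR by a weighted average over factor shifts.

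### 2.2 The audited procedure

The data can be split without knowing $\Sigma$. Suppose $Z$ has precision $t'=t_1+\dots+t_k$. Apply to $(\sqrt{t'}Z,Y_1,\dots,Y_{k-1})$ a $k\times k$ orthogonal matrix with first column $(\sqrt{t_i/t'})_i$, and divide the $i$th output by $\sqrt{t_i}$. This gives independent *copies* with laws $N_p(\mu,t_i^{-1}\Sigma)$.

Fix $\epsilon\in(0,1/4]$ and $\eta,\sigma>0$, and put $\kappa=\epsilon^2/10$. Let $N$ denote a standard normal variable.

**Lemma 1.** *There are a constant $D$ and $D$-Lipschitz functions $h_v$, $0\le v\le1$, such that $h=h_0$ satisfies*
$$I(y\le0)\le h(y)\le I(y\le\eta)+\kappa,\qquad \mathbb E\,h_v(y+\sigma\sqrt vN)=h(y).$$
*For $B$ with $\|b_j\|\le1$, for $y\in\mathbb R^p$ and for $v_j\in[0,1]$, define*
$$F_{R,y}(w)=\frac1p\sum_{j\in R}h(y_j+b_j^\top w),\qquad \widehat F_{R,y}(w)=\frac1p\sum_{j\in R}h_{v_j}(y_j+b_j^\top w).$$
*Both are $D$-Lipschitz in $w$ and $Dp^{-1/2}$-Lipschitz in $y$. Let $e\sim N_p(0,\Omega)$ and $\Delta^2=p^{-1}\sum_j|v_j-\Omega_{jj}|$. For fixed $R,y,w$ and $s>0$,*
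$$\Pr\big\{|\widehat F_{R,y+\sigma e}(w)-F_{R,y}(w)|>D\sigma(\Delta+s)\big\}\le2\exp\{-ps^2/(2\|\Omega\|)\}.\tag{2.1}$$

Next fix $K\ge0$, $c_0>0$ and $0<t\le t_1$. Define $\delta$, and choose $L$, so that
$$\delta=\{\epsilon\kappa/(4D\sigma)\}^2,\qquad \Pr\{\|N_K(0,t^{-1}I)\|>L\}\le\epsilon.\tag{2.2}$$
Thus $\delta$ does not depend on $K$, and $L$ does not depend on $\eta$.

The *profile* of $R$ is $\pi(R,\mu)=(|R|/p,F_{R,\mu})$, with $w$ restricted to $\|w\|\le2L$. Its estimate is $\widehat\pi(R,y)=(|R|/p,\widehat F_{R,y})$. Distances between profiles are measured in the maximum norm.

A *plan* is a Markov kernel that assigns to $x\in\mathbb R^K$ a random target $(r,f)$. Here $r\in\{0\}\cup[\epsilon,1]$, and $f\ge0$ is continuous on $\|w\|\le2L$. The plan has *level* $\alpha_0$ if
$$\mathbb E_{x\sim N(w,t^{-1}I)}\{I(r>0)f(w)/r\}\le\alpha_0\qquad\text{for all }\|w\|\le2L.$$

The procedure takes as input a plan, a center $w_0\in\mathbb R^K$, a sequence $\tau_p\to0$, and a matrix $B$ with $\|b_j\|\le1$ and $B^\top B\succeq c_0pI$. Put $H=B(B^\top B)^{-1}$, $P=BH^\top$ and $Q=I-P$. It uses a main copy $Z^{\rm m}$ of precision $t_1$, an audit copy $Z^{\rm a}$ of precision $\sigma^{-2}$, and the average $S$ of $Y_iY_i^\top$ over at least $n/3$ unused replicates. To stop means to reject nothing.

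1. Stop unless $\|S-BB^\top\|\le2\delta p$ and $\|(S-BB^\top)P\|\le\tau_pp$.
2. Let $x$ be $H^\top Z^{\rm m}-w_0$ plus independent $N_K\{0,(t^{-1}-t_1^{-1})I\}$ noise. Draw $(r,f)$ from the plan at $x$. Stop if $r=0$ or $\|x\|>L$.
3. Propose a set $R$ by any method that does not use $Z^{\rm a}$.
4. Put $A=QZ^{\rm a}+Bw_0$ and $v_j=1-\|b_j\|^2$. Reject $R$ if $\widehat\pi(R,A)$ is within $4\kappa$ of $(r,f)$. Otherwise stop.

**Proposition 2.** *If the plan has level $\alpha_0$, then $\mathbb E\,\mathrm{FDP}_0\le\alpha_0+2\epsilon+o(1)$. The remainder is uniform over all true means and correlation matrices, and over $B$, $w_0$, the plan and the proposal method.*

### 2.3 Imitating a rule

Fix $t<t'$, and put $t_1=(t+t')/2$ and $\sigma^2=4/(t'-t)$. Data of precision $t'$ then supply $Z^{\rm m}$, $Z^{\rm a}$ and a selection copy $Z^{\rm s}$ of precision $\sigma^{-2}$.

Let $\mathcal R$ be a rule at precision $t$. Its profile need not concentrate, even given the factors, so a single run on the real data need not match the target. We instead form the list
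$$R_i=\mathcal R(Z^{\rm m}+\zeta_i),\qquad \zeta_i\sim N_p\{0,(t^{-1}-t_1^{-1})\Sigma\},\qquad i\le\lceil\exp(p^{0.6})\rceil,$$
with independent randomization in each run.

**Lemma 2.** *Assume (C1) and (C2), and let the data come from $(\Pi,\Sigma)$.*

*(a) If Borel sets $\mathcal A_p$ of profiles satisfy $\Pr\{\pi(R_1,\mu)\in\mathcal A_p\}\ge\beta$ for a fixed $\beta>0$, then with probability tending to one some $\pi(R_i,\mu)$ is within $\kappa$ of $\mathcal A_p$.*

*(b) Using $Z^{\rm s}$, all the profiles $\pi(R_i,\mu)$ can be estimated with maximal error $o_p(1)$.*

**Proposition 3.** *Assume (C1) and (C2). Suppose $K$ is fixed, $B^\top B\succeq c_0pI$, and*
$$\Sigma=BB^\top+\Psi_1+\Psi_2,\quad \Psi_1,\Psi_2\succeq0,\quad \Psi_1B=0,\quad \mathrm{tr}\,\Psi_1\le\delta p,\quad\|\Psi_2\|=o(p).\tag{2.3}$$
*Let $\mathcal R$ be a rule at precision $t$ whose output is empty or has at least $\epsilon p$ elements. Suppose $\mathbb E_w\mathrm{FDP}_\eta(\mathcal R,\mu+Bw)\le\alpha_1$ for $\|w\|\le2L$. Then some audited procedure at precision $t'$ has worst-case $\mathbb E\,\mathrm{FDP}_0\le\alpha_1+3\epsilon$ for large $p$, and*
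$$\mathbb E_{\Pi,\Sigma}\mathrm{TP}_0\ge\mathbb E_0\mathrm{TP}_\eta(\mathcal R,\mu)-4\epsilon-o(1).$$

**Remark 2.** This procedure is valid everywhere after a small adjustment of its level, but its power is tuned to $(\Pi,\Sigma)$. That suffices to determine an envelope. The next section removes the tuning in factor models.

## 3. Factor models with unknown loadings

### 3.1 The limiting envelope

Set $t=1$ and $\eta=0$, and fix $K\ge1$. Let $\mathcal G_0$ be the set of distributions $G$ of $(b,\mu)\in\mathbb R^K\times\mathbb R$ with $\|b\|^2\le1-c$, $|\mu|\le M$ and $\mathbb E_Gbb^\top\succeq cI$. We consider the model
$$(b_j,\mu_j)\overset{\rm iid}\sim G\in\mathcal G_0,\qquad\Sigma=BB^\top+\mathrm{diag}(1-\|b_j\|^2).\tag{3.1}$$
Power is now averaged over $B$ as well.

For $(b,\mu)\sim G$, let $y=\mu+(1-\|b\|^2)^{1/2}N$ be the ideal factor-adjusted statistic. A *test* is a measurable function $\psi(b,y)\in[0,1]$. Put
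$$r(\psi)=\mathbb E\psi,\qquad V(\psi,w)=\mathbb E\{\psi\,I(\mu+b^\top w\le0)\}.$$
A *policy* observes $x\in\mathbb R^K$ and randomly chooses a test $\psi_x$ from a finite collection. With $x\sim N_K(w,I)$ under $\mathbb E_w$, and with $0/0=0$, define
$$\mathcal E(G)=\sup\Big\{\mathbb E_0[r(\psi_x)-V(\psi_x,0)]:\ \mathbb E_w\frac{V(\psi_x,w)}{r(\psi_x)}\le\alpha\ \text{ for all }w\Big\}.\tag{3.2}$$
This program is linear in the law of the policy and does not involve $p$.

Call $\mathcal G\subset\mathcal G_0$ a *compact identified family* if it is weakly closed, is invariant under orthogonal transformations of $b$, and contains no two distinct laws related by a shift $(b,\mu)\mapsto(b,\mu+b^\top w)$.

**Theorem 3.** *In model (3.1), the following hold.*

*(a) For every $G\in\mathcal G_0$, every sequence of valid procedures has $\limsup_p\mathbb E\,\mathrm{TP}_0\le\mathcal E(G)$. This remains true if $B$ and $G$ are revealed and FDR control is required only at the true $\Sigma$.*

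*(b) For every compact identified family $\mathcal G$, there is one sequence of valid procedures, using neither $B$ nor $G$, such that $\mathbb E\,\mathrm{TP}_0\to\mathcal E(G)$ for all $G\in\mathcal G$.*

**Remark 3.** One such family is $\{G\in\mathcal G_0:\mathbb E_G(b\mu)=0\}$. It allows dense signals and arbitrary bounded conservative nulls. Another, for $K=1$, is given by $|b|\ge c$ and $G(\mu=0)\ge0.6$. The identifying assumption affects only power. If it is false, the FDR is still at most $\alpha$.

### 3.2 Comparison with the oracle

Let $\mathcal O(a)$ be the value of (3.2) at level $a\in[0,1]$ when only the constraint at $w=0$ is kept. This is the power of an oracle that knows $G$ and the realized factors. It is concave and nondecreasing in $a$, and is the analogue of the trade-off of Nie and Wu (2023).

**Proposition 4.** *Let $\alpha<1/2$ and $G(b=0)=0$. Suppose that $\Pr(\mu\le0\mid b,y)$ has a continuous distribution, and that some line through $(\alpha,\mathcal O(\alpha))$ lies strictly above the rest of the graph of $\mathcal O$. Then $\mathcal E(G)<\mathcal O(\alpha)$.*

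The last assumption is strict concavity at $\alpha$. Under these conditions no valid procedure attains the oracle power, even if the factors can be estimated consistently in the true model.

## 4. Example: Equicorrelated statistics

Let $K=1$ and $b=\sqrt\rho$, where $0<\rho<1$. Let $\mu=\mu_{\rm A}>0$ with probability $\pi_1\in(0,1)$. Otherwise let $\mu$ follow any bounded distribution on $(-\infty,0]$. Put
$$s=\Phi\{\mu_{\rm A}/\sqrt\rho+\Phi^{-1}(\alpha)\}.$$

**Proposition 5.** *We have $s\,\mathcal O(\alpha)\le\mathcal E(G)\le s\,\mathcal O(\alpha/s)$. If all null means are zero, then*
$$\mathcal E(G)=s\,\mathcal O(\alpha/s).$$

Take $\alpha=0.1$. For $\mu_{\rm A}=3$ and $\rho=1/2$, we have $s>0.998$. Validity over all means and correlation matrices then costs less than 0.2% of the oracle power, however conservative the nulls are. For $\mu_{\rm A}=1$ and $\rho\to1$, the oracle finds a fraction of the signals tending to one, whereas the best valid procedure finds about 39%.

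## 5. Discussion

PFA was introduced to approximate the FDP. Our results give the principal factors a second role. Under (C1) and (C2), and up to the small changes allowed in Theorem 1, shifts along them account for the whole asymptotic cost of uniform FDR control.

Power is normalized by $p$, so the theorems are informative when a positive fraction of the hypotheses is nonnull. They do not describe sparse boundaries. The statistics are Gaussian with known marginal variances. We have not proved that the changes in $t$ and $\eta$ can always be removed outside model (3.1). Finally, the list in Section 2.3 is superpolynomial, and we give no convergence rates. The programs in Proposition 1 and (3.2) provide benchmarks for practical procedures.

## Supplementary Material

### S1. Three elementary facts

*Thinning.* Suppose a procedure or policy has level $\alpha+a$. Use it with probability $\alpha/(\alpha+a)$, and otherwise reject nothing. The level becomes $\alpha$, and the power falls by at most $a/\alpha$.

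*Ratios.* Let $0\le a\le b$, $b,b'>0$ and $u,u'\ge0$. If $a\le a'+u$ and $b\ge b'-u'$, then
$$\frac ab\le\frac{a+u'}{b+u'}\le\frac{a'+u+u'}{b'}.\tag{S.1}$$

*Covering.* Suppose $m(w,a)\to0$ as $a\downarrow0$ for each $w$. By compactness, there are points $w_1=0,w_2,\dots,w_J$ and radii $0<a_i\le\epsilon/\sqrt t$, with $m(w_i,2a_i)<\epsilon^2$, whose balls cover $\{\|w\|\le2L\}$. Put $\eta=\min_i a_i$. If $\|w-w_i\|\le a_i$ and $\|b\|\le1$, then
$$I(\mu+b^\top w\le\eta)\le I(\mu+b^\top w_i\le0)+I(0<\mu+b^\top w_i\le2a_i).\tag{S.2}$$
Moreover, $N_K(w,t^{-1}I)$ and $N_K(w_i,t^{-1}I)$ are within $\epsilon$ in total variation. We use this with $m$ from (C3), or with $m(w,a)=G(0<\mu+b^\top w\le a)$.

### S2. Proof of Proposition 1

The likelihood ratio of $\Pr_w$ to $\Pr_0$ in (1.1) is $\exp(tw^\top x-t\|w\|^2/2)$. Hence the Lagrangian of (1.2) is
$$\alpha\Lambda(\mathbb R^K)+\mathbb E_0\sum_{j\in R}(\beta_j/p-\ell_j^\Lambda/|R|).$$
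Its infimum over $\Lambda$ is the power if the rule is feasible, and $-\infty$ otherwise.

Identify a rule with its $2^p$ selection probabilities. Rules then form a convex, weak-* compact subset of $(L^\infty)^{2^p}$. The Lagrangian is continuous and affine in the rule, and affine in $\Lambda$. For such a function, with the first set compact, the supremum and infimum can be interchanged (Fan, 1953). Maximizing pointwise in $Z$ gives the formula. ∎

### S3. Proof of Lemma 1

Choose a probability density $k$ in the Schwartz class whose Fourier transform $\hat k$ has compact support. Rescale it so that its mass outside $[-\eta/2,\eta/2]$ is at most $\kappa/2$. Let $k_v$ have Fourier transform $\hat k(s)e^{\sigma^2vs^2/2}$, and set
$$h_v(y)=\kappa/2+\int_{y-\eta/2}^\infty k_v(z)\,dz.$$
The bounds on $h$ are immediate. The convolution of $k_v$ with $N(0,\sigma^2v)$ is $k$, which gives the identity. We may take $D=(2\pi)^{-1}\int|\hat k(s)|e^{\sigma^2s^2/2}ds$.

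The bias of the $j$th summand is at most $D\sigma|\sqrt{v_j}-\sqrt{\Omega_{jj}}|\le D\sigma|v_j-\Omega_{jj}|^{1/2}$. The total bias is therefore at most $D\sigma\Delta$. Write $e=\Omega^{1/2}g$ with $g$ standard normal. The statistic is $D\sigma(\|\Omega\|/p)^{1/2}$-Lipschitz in $g$, and Gaussian concentration gives (2.1). ∎

### S4. Proof of Proposition 2

In this proof $(\mu,\Sigma)$ is an arbitrary true parameter. Put $E=\Sigma-BB^\top$. Since $\mathbb E\|S-\Sigma\|_F^2\le6p^2/n$,
$$\Pr(\|S-\Sigma\|>n^{-1/4}p)\le6n^{-1/2}.\tag{S.3}$$
Thus, for large $p$, Step 1 is passed with probability at most $6n^{-1/2}$ unless
$$\|E\|\le3\delta p,\qquad\|EP\|\le(\tau_p+n^{-1/4})p.$$
We may assume these two bounds.

Let $w^*=H^\top\mu-w_0$. Since $H=PH$, $H^\top B=I$ and $\|H\|^2\le(c_0p)^{-1}$,
$$H^\top\Sigma H=I+H^\top EPH=I+o(1).$$
The law of $x$ is therefore within $o(1)$ of $N_K(w^*,t^{-1}I)$ in total variation. If $\|w^*\|>2L$, Step 2 is passed with probability at most $\epsilon+o(1)$, and we are done.

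Suppose $\|w^*\|\le2L$. We have
$$A+Bw^*=\mu+\sigma e,\qquad e\sim N_p(0,\Omega),\qquad\Omega=Q\Sigma Q=QEQ.\tag{S.4}$$
Hence $\|\Omega\|\le3\delta p$. The matrix $\Omega-E=-PE-QEP$ has rank at most $2K$ and norm $o(p)$. Its nuclear norm is thus $o(p)$, and this bounds the sum of its absolute diagonal entries. Since $E_{jj}=v_j$, we get $\Delta=o(1)$.

The proposal is independent of $e$. Apply (2.1) conditionally on it, with $s=\kappa/(2D\sigma)$. For large $p$,
$$F_{R,\mu}(0)\le\widehat F_{R,A}(w^*)+\kappa$$
except on an event of probability at most $2\exp\{-2/(3\epsilon^2)\}\le\epsilon$.

Outside that event, a set that passes Step 4 has at most $p\{f(w^*)+5\kappa\}$ nulls and at least $p(r-4\kappa)$ elements. By (S.1), its FDP is at most $f(w^*)/r+9\kappa/\epsilon$. Therefore
$$\mathbb E\,\mathrm{FDP}_0\le\mathbb E\min\{1,I(r>0)f(w^*)/r\}+2\epsilon\le\alpha_0+2\epsilon+o(1).$$
All remainders depend only on $n$, $\tau_p$ and the fixed constants. ∎

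### S5. Proof of Lemma 2

**(a)** Write $Z^{\rm m}=\mu+t_1^{-1/2}\Sigma^{1/2}g$ with $g$ standard normal. Let $\mathcal D\subset[-M,M]^p\times\mathbb R^p$ be the set of $(\mu,g)$ at which
$$\Pr\{\pi(R_1,\mu)\in\mathcal A_p\mid\mu,g\}\ge\beta/2.$$
Then $\Pr(\mathcal D)\ge\beta/2$. Define
$$d(\mu,g)=\inf_{(\mu',g')\in\mathcal D}\{p^{-1/2}\|\mu-\mu'\|_1+\|g-g'\|\}.$$
The Gaussian Poincaré inequality gives $\mathrm{Var}(d\mid\mu)\le1$, and (C2) gives $\mathrm{Var}\{\mathbb E(d\mid\mu)\}\le4M^3$. Since $d=0$ on $\mathcal D$, we have $(\mathbb Ed)^2\beta/2\le1+4M^3$. Thus $d=O_p(1)$.

With probability tending to one, there is consequently a point $(\mu',g')\in\mathcal D$ with $\|\mu-\mu'\|_1\le p^{0.55}$ and $\|g-g'\|\le p^{0.05}$. In particular, $\|\mu-\mu'\|^2\le2Mp^{0.55}$. Fix such $(\mu,g)$ and $(\mu',g')$.

The conditional laws of $Z^{\rm m}+\zeta_1$ at these two points are Gaussian with the same covariance. By (C1), the Mahalanobis distance $\theta$ between their means satisfies $\theta^2=O(p^{0.55})$. Consider the event that the output $R$ of the rule has $\pi(R,\mu')\in\mathcal A_p$. Its probability is at least $\beta/2$ at $(\mu',g')$. By the Neyman–Pearson lemma, its probability at $(\mu,g)$ is at least
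$$\Phi\{\Phi^{-1}(\beta/2)-\theta\}\ge\exp\{-O(p^{0.55})\}.$$
The list has at least $\exp(p^{0.6})$ conditionally independent runs, so the event occurs in one of them with probability tending to one. Finally, for every $R$, the distance between $\pi(R,\mu)$ and $\pi(R,\mu')$ is at most $D\|\mu-\mu'\|_1/p=o(1)$.

**(b)** Let $P_1$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $p^{1/4}$. Its rank is at most $p^{3/4}$. With $\bar\mu=\mathbb E_\Pi\mu$, put
$$A'=(I-P_1)Z^{\rm s}+P_1\bar\mu=\mu+\sigma e-P_1(\mu-\bar\mu).$$
Here $e\sim N_p(0,\Omega)$, with $\Omega=(I-P_1)\Sigma$, is independent of $\mu$ and the list. By (C2), $\mathbb E\|P_1(\mu-\bar\mu)\|^2\le4M^3p^{3/4}$. The last term in $A'$ therefore changes all estimated profiles by $o_p(1)$, uniformly.

Use $v_j=\Omega_{jj}\in[0,1]$, so that $\Delta=0$. The bound (2.1) is then at most $2\exp(-p^{3/4}s^2/2)$. Take a union bound over the list and a fixed finite net of $\{\|w\|\le2L\}$, and use the Lipschitz property in $w$. This shows that $\widehat\pi(R_i,A')$ has maximal error $o_p(1)$. ∎

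### S6. Proof of Proposition 3

*The plan.* Given $x$, draw $\tilde\mu\sim\Pi$ and $\tilde u\sim N_p\{0,t^{-1}(\Sigma-BB^\top)\}$ independently. Put $\tilde R=\mathcal R(\tilde\mu+Bx+\tilde u)$ and $(r,f)=\pi(\tilde R,\tilde\mu)$. When $x\sim N_K(w,t^{-1}I)$, this is exactly model (1.1). Lemma 1 gives
$$I(r>0)f(w)/r\le\mathrm{FDP}_\eta(\tilde R,\tilde\mu+Bw)+\kappa,\qquad r-f(0)\ge\mathrm{TP}_\eta(\tilde R,\tilde\mu)-\kappa.\tag{S.5}$$
So the plan has level $\alpha_1+\kappa$.

Take $w_0=H^\top\bar\mu$ and $\tau_p=\|\Psi_2\|/p+n^{-1/4}$. Propose the member of the list whose estimated profile from Lemma 2(b) is closest to the target. Proposition 2 gives the FDR bound. For the rest of the proof, the data come from $(\Pi,\Sigma)$.

*Steps 1 and 2.* By (2.3) and (S.3), Step 1 is passed with probability tending to one. The vector $w^*=H^\top(\mu-\bar\mu)$ satisfies $\mathbb E\|w^*\|^2=O(p^{-1})$, and $H^\top\Sigma H=I+H^\top\Psi_2H\to I$. Thus the law of $x$ tends to $N_K(0,t^{-1}I)$ in total variation. It follows that $\Pr(\|x\|>L)\le\epsilon+o(1)$, and that the laws of the target and of $\pi(R_1,\mu)$ are within $o(1)$ in total variation.

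*Step 3.* By the Arzelà–Ascoli theorem, all profiles lie in a compact set that does not depend on $p$. Partition it into $J_0$ Borel cells of diameter at most $\kappa$. Call a cell heavy if it contains $\pi(R_1,\mu)$ with probability at least $\epsilon/J_0$.

The target lies in a heavy cell with probability at least $1-\epsilon-o(1)$. By Lemma 2(a), with probability tending to one, the list has a profile within $\kappa$ of every heavy cell. By Lemma 2(b), the true profile of the proposal is therefore within $3\kappa$ of the target with probability at least $1-\epsilon-o(1)$.

*Step 4.* Write $Z^{\rm a}=\mu+\sigma(BW+u_1+u_2)$, with independent $W\sim N_K(0,I)$ and $u_i\sim N_p(0,\Psi_i)$. Then
$$A=\mu+\sigma u_2+\sigma u_1-(\sigma Pu_2+Bw^*).$$
The term in parentheses has norm $o_p(\sqrt p)$. With probability at least $1-\epsilon$, we have $\|u_1\|\le\sqrt{\delta p}/\epsilon$. By (2.2), $\sigma u_1$ then changes the estimated profile by at most $\kappa/4$.

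For $\mu+\sigma u_2$, apply (2.1) on a finite net, with $\Omega=\Psi_2$ and $\Delta^2=p^{-1}\mathrm{tr}\,\Psi_1\le\delta$. The resulting error is at most $\kappa/4+o_p(1)$. Hence $\widehat\pi(R,A)$ is within $\kappa$ of $\pi(R,\mu)$ with probability at least $1-\epsilon-o(1)$.

*Power.* Outside an event of probability $3\epsilon+o(1)$, either $r=0$, or the proposal passes the audit and
$$\mathrm{TP}_0(R,\mu)\ge|R|/p-F_{R,\mu}(0)\ge r-f(0)-6\kappa.$$
Take expectations, and use (S.5), $r-f(0)\le1$ and $7\kappa\le\epsilon$. ∎

### S7. Proofs of Theorems 1 and 2

The upper bounds are (1.3).

**Theorem 1.** By translation, assume $\eta'=0$. It suffices to prove the lower bound along any subsequence on which $\lambda_k/p\to l_k$ for every $k$. Note that $\sum_kl_k\le1$.

Fix $\epsilon$, which determines $\delta$. Let $K\ge0$ be the smallest integer with $\sum_{k>K}l_k\le\delta/2$. Then $K=0$ or $l_K>0$, so $B=B_K$ satisfies $B^\top B\succeq c_0pI$ eventually, for some $c_0>0$. Choose $K'_p\to\infty$ so slowly that $\sum_{K<k\le K'_p}\lambda_k\le\delta p$ eventually. Put
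$$\Psi_1=\sum_{K<k\le K'_p}\lambda_k\gamma_k\gamma_k^\top,\qquad\Psi_2=\sum_{k>K'_p}\lambda_k\gamma_k\gamma_k^\top.$$
Since $\|\Psi_2\|\le p/K'_p$, condition (2.3) holds.

Take a feasible rule with power within $\epsilon$ of $\mathcal E_p(t,\eta;B_{K_p})$. Once $K_p\ge K$, it is also feasible for $B_K$. Replace outputs smaller than $\epsilon p$ by the empty set. This preserves feasibility and costs at most $\epsilon$. Proposition 3 and thinning give
$$\mathcal P_p(t',0)\ge\mathcal E_p(t,\eta;B_{K_p})-(6+3/\alpha)\epsilon-o(1).$$
Let $\epsilon\downarrow0$. ∎

**Theorem 2.** Fix $\epsilon$, then $L$, and then $\eta$ from the covering in S1. Take a feasible rule with power within $\epsilon$ of $\mathcal E_p(t,0;B)$, and remove its outputs smaller than $\epsilon p$.

Let $\|w\|\le2L$, and choose $i$ with $\|w-w_i\|\le a_i$. For large $p$, the last term of (S.2) adds at most $\epsilon^2/\epsilon$ to the expected FDP. Changing the law of $x$ in (1.1) from center $w$ to center $w_i$ adds at most $\epsilon$. Hence
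$$\mathbb E_w\mathrm{FDP}_\eta(\mathcal R,\mu+Bw)\le\alpha+2\epsilon.$$
Using $w_1=0$, we also have $\mathbb E_0\mathrm{TP}_\eta\ge\mathbb E_0\mathrm{TP}_0-\epsilon^2$. Apply Proposition 3 with $\Psi_1=0$ and $\Psi_2=\Psi$, thin, and let $\epsilon\downarrow0$. ∎

### S8. Proof of Theorem 3(a)

Under the shift $w$, write $Z=y+Bx$. The triples $(b_j,\mu_j,y_j)$ are i.i.d., and $x\sim N_K(w,I)$ is independent of them and of the replicates. FDR control implies $\mathbb E_w\mathrm{FDP}_0(R,\mu+Bw)\le\alpha$.

Fix $\epsilon$, remove outputs smaller than $\epsilon p$, and take the covering $w_1,\dots,w_J$ for $G$. Define
$$\chi_j=\big(1,\ (I\{\mu_j+b_j^\top w_i\le0\})_{i\le J}\big),\qquad q_j=\mathbb E(\chi_j\mid b_j,y_j),\qquad U=\frac1p\sum_{j\in R}\chi_j.$$
Given $B$, $y$, $x$, the replicates and the randomization, the set $R$ is fixed and the $\chi_j$ are independent with means $q_j$. Thus $U=p^{-1}\sum_{j\in R}q_j+o_p(1)$.

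Consider the bounded convex set
$$\mathcal Z=\{(r(\psi),V(\psi,w_1),\dots,V(\psi,w_J)):\psi\text{ is a test}\}.$$
Its support function is $\theta\mapsto\mathbb E(\theta^\top q_1)_+$. For every $R$,
$$\theta^\top\frac1p\sum_{j\in R}q_j\le\frac1p\sum_{j=1}^p(\theta^\top q_j)_+.$$
The right side converges to that support function uniformly on the unit sphere. Hence the distance from $U$ to $\mathcal Z$ is $o_p(1)$.

Choose finitely many tests that give an $\epsilon^2$-net of $\mathcal Z$ in the maximum norm. For each $p$, define a policy as follows. Given $x$, simulate all other variables and run the procedure. If $R\ne\emptyset$, $\|x\|\le L$, and some net point is within $2\epsilon^2$ of $U$, choose the test of the first such point. Otherwise choose $\psi=0$. The value of this policy is at least the original power minus $3\epsilon+o(1)$.

A chosen nonzero test has $r(\psi)\ge\epsilon/2$. By (S.1) and (S.2), if $\|w-w_i\|\le a_i$, then
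$$\frac{V(\psi,w)}{r(\psi)}\le\frac{V(\psi,w_i)}{r(\psi)}+2\epsilon\le\mathrm{FDP}_0(R,\mu+Bw_i)+6\epsilon.$$
The level is therefore at most $\alpha+7\epsilon$ for $\|w\|\le2L$. For $\|w\|>2L$ it is at most $\Pr_w(\|x\|\le L)\le\epsilon$. After thinning, the policy is feasible in (3.2). Let $p\to\infty$ and then $\epsilon\downarrow0$. ∎

### S9. Proof of Theorem 3(b)

Let $d_1$ be the Wasserstein-1 distance, and put $w(G)=(\mathbb E_Gbb^\top)^{-1}\mathbb E_G(b\mu)$. Let $G_p$ be the empirical law of $(b_j,\mu_j)$. A superscript $O$ means that $b$ is replaced by $O^\top b$.

**Step 1: a pilot estimate.** Let $S_0$ be the average of $Y_iY_i^\top$ over half of the replicates. Let $\widehat B$ minimize $\|S_0-\widehat B\widehat B^\top\|_F$ over $p\times K$ matrices whose rows have norm at most one. Then
$$\|\widehat B\widehat B^\top-BB^\top\|_F\le2\|S_0-BB^\top\|_F=o_p(p).$$
We use the inequality $\|C^{1/2}-C'^{1/2}\|_F^2\le\|C-C'\|_*$ for positive semidefinite matrices, where $\|\cdot\|_*$ is the nuclear norm (Powers and Størmer, 1970). Take $C=BB^\top$ and $C'=\widehat B\widehat B^\top$. Since $\|B^\top\widehat B\|_*\ge\mathrm{tr}(C^{1/2}C'^{1/2})$, the best orthogonal alignment $O$ satisfies
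$$\|\widehat B-BO\|_F^2=\mathrm{tr}\,C+\mathrm{tr}\,C'-2\|B^\top\widehat B\|_*\le\|C-C'\|_*\le\sqrt{2K}\|C-C'\|_F=o_p(p).$$

Split off a copy $Z^0$ of fixed precision $t_0\in(0,1)$. Let $\widehat Q$ project onto the orthogonal complement of the columns of $\widehat B$. We have $\|\widehat QB\|_F\le\|\widehat B-BO\|_F$, and the least squares coefficient of $\mu$ on $\widehat B$ is $w(G^O)+o_p(1)$. Hence the empirical law of $(\widehat b_j,(\widehat QZ^0)_j)$ is within $o_p(1)$ of $\nu(G^O)$ in $d_1$. Here $\nu(G)$ is the law of
$$\big(b,\ \mu-b^\top w(G)+\{(1-\|b\|^2)/t_0\}^{1/2}N\big).$$

The map $\nu$ is continuous on $\mathcal G$. Gaussian convolution is injective conditionally on $b$, so $\nu(G)$ determines $G$ up to a shift. Thus $\nu$ is injective on the compact set $\mathcal G$, and its inverse is uniformly continuous. An approximate minimum distance estimator $\widehat G\in\mathcal G$ therefore satisfies $d_1(\widehat G,G^O)=o_p(1)$.

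These convergences are uniform over $\mathcal G$, because the supports and the inverse second moment matrices are uniformly bounded. They persist if $t_0=t_{0,p}\to0$ slowly enough. Fix such a sequence. There is then a deterministic sequence $\varepsilon_p\to0$ such that, for all $G\in\mathcal G$, with probability tending to one,
$$\|\widehat B-BO\|_F\le\varepsilon_p\sqrt p,\qquad d_1(\widehat G,G_p^O)\le\varepsilon_p,\qquad d_1(\widehat G,G^O)\le\varepsilon_p.\tag{S.6}$$
Given $(B,\mu)$, the remaining data are independent of the pilot. Replacing $B$ by $BO$ does not change $\Sigma$.

**Step 2: a local procedure.** Fix $G\in\mathcal G$ and $q<\mathcal E(G)$. We claim that there are $\varrho>0$, $p_0$, and a procedure based on $\widehat B$ and the remaining data, with the following properties for $p\ge p_0$.

- (i) It is valid for every fixed $\widehat B$.
- (ii) Its power is at least $q$ at every fixed $(B,\mu,\widehat B)$, with rows obeying the support bounds of $\mathcal G_0$ for $(B,\mu)$, such that $d_1(G_p,G)\le2\varrho$ and $\|\widehat B-B\|_F\le\varepsilon_p\sqrt p$.

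Take a feasible policy of value $q'>q$, and a small $\epsilon$. Replace its tests with $r(\psi)<2\epsilon$ by zero. Approximate the others in $L^1$ by Lipschitz tests. Then divide the noise variances of $y$ and $x$ by some $t<1$ close to one. The last two changes alter $r$, $V(\cdot,w)$ and the law of $x$ by arbitrarily small amounts, uniformly in $w$. We can thus keep $r(\psi)\ge\epsilon$ for the nonzero tests, with level at most $\alpha+\epsilon$ and value at least $q'-3\epsilon$.

Choose $L$ by (2.2), $\eta$ by the covering for $G$, and $\sigma^2=2/(1-t)$. Give the test $\psi$ the target $(r(\psi),f_\psi)$, where $f_\psi(w)=\mathbb E\{\psi\,h(\mu+b^\top w)\}$. By (S.2), this plan has level at most $\alpha+4\epsilon$, and $\mathbb E_0\{r-f(0)\}\ge q'-4\epsilon$.

For large $p$ we have $t_{0,p}+t+\sigma^{-2}\le1$, so the main and audit copies are available. Run the audited procedure with $\widehat B$ and
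$$t_1=t,\qquad c_0=c/2,\qquad w_0=w(G),\qquad\tau_p=2\varepsilon_p+p^{-1}+n^{-1/4}.$$
Stop if $\widehat B^\top\widehat B\succeq c_0pI$ fails. When the plan chooses $\psi$, propose each $j$ independently with probability $\psi(\widehat b_j,\widehat y_j)$, where $\widehat y=\widehat QZ^{\rm m}+\widehat Bw_0$. By Proposition 2, the worst-case FDR is at most $\alpha+7\epsilon$ for large $p$. Thinning gives (i).

For (ii), consider any deterministic sequence with $G_p\to G$ and $\|\widehat B-B\|_F\le\varepsilon_p\sqrt p$. Then $\|\Sigma-\widehat B\widehat B^\top\|\le1+2\varepsilon_pp$, so the covariance check is passed with probability tending to one. Also $w^*\to0$, and the law of $x$ tends to $N_K(0,t^{-1}I)$ in total variation.

Up to errors of norm $o_p(\sqrt p)$, the vectors $\widehat y$ and $A$ equal $\mu$ plus the independent errors of their copies. For each of the finitely many tests, the law of large numbers and the Lipschitz properties show that the profile of the proposal converges to its target. By (2.1) on a finite net, the audit is passed with probability tending to one.

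The power after thinning therefore has limit inferior at least $q'-(5+7/\alpha)\epsilon$. This exceeds $q$ for small $\epsilon$. If no $(\varrho,p_0)$ satisfied (ii), we could build a sequence contradicting this bound. The claim follows.

**Step 3: selection.** For each rational $q$, the open balls of radius $\varrho(G,q)$ centered at the laws $G$ with $\mathcal E(G)>q$ cover $\{G\in\mathcal G:\mathcal E(G)>q\}$. Extract a countable subcover for each $q$. Enumerate the resulting local procedures as $(G_i,\varrho_i,q_i,p_i)$.

Among the indices $i\le p$ with $p_i\le p$, $\varrho_i\ge\varepsilon_p$ and $d_1(\widehat G,G_i)<\varrho_i$, use the first one with the largest $q_i$. If there is none, stop. The choice depends only on the pilot, so the procedure is valid by (i). On the event (S.6), its conditional power is at least the chosen $q_i$, by (ii).

Now fix the true $G$ and a rational $q<\mathcal E(G)$. The value $\mathcal E$ is constant on the compact set of all $G^O$. Finitely many balls with $q_i=q$ cover this set, and hence a neighborhood of it. By (S.6), the chosen $q_i$ is at least $q$ with probability tending to one. Thus the power has limit inferior at least $\mathcal E(G)$, and part (a) completes the proof. ∎

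### S10. Proofs of Propositions 4 and 5

**Proposition 4.** Suppose a sequence of feasible policies has values tending to $\mathcal O(\alpha)$. Write $a(\psi)=V(\psi,0)/r(\psi)$ and $T(\psi)=r(\psi)-V(\psi,0)$. Let $\ell$ be the assumed line. Since $\mathcal O$ is nonnegative and nondecreasing, $\ell$ has positive slope and $\mathcal O(\alpha)>0$.

Every test satisfies $T\le\mathcal O(a)\le\ell(a)$, and every feasible policy satisfies $\mathbb E_0\ell(a)\le\mathcal O(\alpha)$. Hence $\mathbb E_0\{\ell(a)-T\}\to0$. The convex function $\ell-\mathcal O$ vanishes only at $\alpha$, so $(a,T)\to(\alpha,\mathcal O(\alpha))$ in probability. Equivalently, $(r,V(\cdot,0))\to(r^*,\alpha r^*)$, where $r^*=\mathcal O(\alpha)/(1-\alpha)>0$.

Among tests with $r=r^*$, the unique minimizer $\psi^*$ of $V(\cdot,0)$ thresholds $\Pr(\mu\le0\mid b,y)$. Its value of $V(\cdot,0)$ is not below $\alpha r^*$, since otherwise it would beat the oracle. Tests form a weakly compact metrizable subset of $L^2$, on which $r$ and each $V(\cdot,w)$ are continuous. Thus $\psi_x\to\psi^*$ weakly in probability under $\Pr_0$. By absolute continuity, the same holds under each $\Pr_w$.

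Feasibility now gives $V(\psi^*,w)\le\alpha r^*$ for all $w$. Since $G(b=0)=0$, there is a $w$ with $G(b^\top w=0)=0$. As $z\to\infty$, we have $V(\psi^*,zw)+V(\psi^*,-zw)\to r^*$. This forces $\alpha\ge1/2$, a contradiction. ∎

**Proposition 5.** At $w_-=-\mu_{\rm A}/\sqrt\rho$ all hypotheses are null. A feasible policy therefore has $\Pr_{w_-}(r>0)\le\alpha$, and the Neyman–Pearson lemma gives $\Pr_0(r>0)\le s$. Divide the $\Pr_0$-probabilities of its nonzero tests by $s$, and give the remaining probability to the zero test. This is an oracle policy of level $\alpha/s$, which proves the upper bound.

For the lower bound, use an oracle policy of level $a$, chosen independently of $x$, when $x\ge w_--\Phi^{-1}(\alpha)$. Otherwise reject nothing. The value can be made arbitrarily close to $s\,\mathcal O(a)$. For $w\le w_-$, the probability of rejecting anything is at most $\alpha$. For $w>w_-$, no signal has become null, so $a=\alpha$ is feasible.

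If all null means are zero, then $a=\alpha/s$ is also feasible. For $w_-<w\le0$, the policy acts with probability at most $s$. For $w>0$, there are no nulls. ∎
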